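# The Cut-Set Gap for Computing Sums over Undirected Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A terminal in a capacitated undirected network wants the sum of independent memoryless sources. Each source is nonconstant and has an arbitrary finitely supported distribution on an abelian group. Let $\rho$ be the entropy of the sum divided by the smallest source entropy. We prove that zero-error variable-length codes that add partial sums along trees achieve the cut-set bound to within a factor $O(\log 2\rho)$, with an absolute constant. We also prove that this order is the best possible in the worst case, even for interactive codes with vanishing error. In particular, for the arithmetic sum of $n$ uniform bits, the largest ratio of the cut-set bound to the capacity over undirected networks is $\Theta(\log\log n)$. Earlier methods bound this ratio by $O(\log n)$. The achievable scheme comes from a tree packing theorem for monotone subadditive set functions. The converse accumulates, over many scales, the entropy of the descriptions conditioned on partial sums.

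## I. Introduction

In network function computation [2], [3], [4], a terminal must recover a function of data observed at other nodes, and one asks how many instances it can recover per unit time. The basic upper bound examines one cut at a time. It is tight on trees but not in general, and refinements of it are given in [5], [6].

Tripathy and Ramamoorthy [1] studied the arithmetic sum of three uniform bits over a small directed acyclic network that is not a tree. They allowed variable-length codes, so that a partial sum costs only its entropy, and placed the capacity between $4/5$ and $8/9$. Their converse bounds the entropy of the descriptions conditioned on the function value, and it was sharpened in [7], [8]. They closed by noting the looseness of cut-set bounds and asking whether such conditioning is useful in greater generality.

Two questions arise from that work. How far can the cut-set bound be from the capacity for computing a sum? How much of the bound is achieved by simply compressing partial sums? We answer both, up to constant factors in the worst case, for undirected networks, in which the two directions of a link share its capacity.

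Function computation in undirected networks has been studied in [4], [9], [10]. To our knowledge, two general guarantees were available for sums of $n$ independent sources. Packing Steiner trees and charging every edge for the whole sum, as in [3, Thm. 3.5], loses a factor $O(\rho)$, where $\rho$ is the entropy ratio defined in the abstract. Tree embeddings [11], [12], [13] lose a factor $O(\log n)$; see [10], [14] for related uses. For uniform bits, both losses are of order $\log n$.

The closest combinatorial result is due to Goemans and Bertsimas [15]. They lose only the logarithm of the largest requirement, in the special case where the requirement of a set is the maximum over its members. Goyal, Olver and Shepherd [16] exhibit a logarithmic gap between trees and cuts in a single-sink routing problem. Such a gap does not by itself limit codes, since coding can beat routing in undirected networks [17]. An unbounded gap between cuts and coding capacity was recently proved for undirected multiple unicast [18].

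### A. Main contributions

- For every undirected network, and all independent, nonconstant, finitely supported sources on an abelian group, compressing partial sums along trees achieves the cut-set bound to within $O(\log 2\rho)$ with zero error. This factor does not otherwise depend on the network or on the number of sources.
- We give a general upper bound on the capacity that applies the conditioning idea of [1] to nested families of edge sets. It covers interactive codes with vanishing error. On certain planar networks with uniform bits, it shows that every code loses a factor $\Omega(\log\rho)$.
- Consequently, the worst-case cut-set gap for the arithmetic sum of $n$ uniform bits over undirected networks is $\Theta(\log\log n)$.

Section II gives the model and the two main theorems. Section III derives the upper bound from an entropy inequality, which is proved in Section IV. Section V constructs the achievable scheme, and Section VI lists open questions.

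## II. Problem formulation

Logarithms are to base 2. Let $G=(V,E)$ be a finite connected undirected graph with capacities $c_e>0$, a terminal $t$, and a set $\mathcal S\subseteq V\setminus\{t\}$ of $n\ge1$ sources. We write $\delta(U)$ for the set of edges with exactly one end in $U\subseteq V$, and $c(F)=\sum_{e\in F}c_e$.

Source $v$ observes a block $\mathbf X_v$ of $k$ i.i.d. copies of a nonconstant, finitely supported random variable $X_v$. All sources take values in one abelian group and are mutually independent. For $U\subseteq V$ put
$$\Sigma_U=\sum_{v\in U\cap\mathcal S}X_v,\qquad h(U)=H(\Sigma_U),\qquad \rho=\frac{h(\mathcal S)}{\min_{v\in\mathcal S}H(X_v)} .$$
The function $h$ is monotone, by independence, and it is subadditive. Boldface denotes blocks of length $k$, and $\mathbf X_U$ collects the blocks observed in $U$. The terminal wants $\mathbf\Sigma=\mathbf\Sigma_{\mathcal S}$.

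**Definition 1.** A *code* is a finite schedule of transmissions. In each one, a specified node sends a message over a specified incident edge. The message is a function of the node's own block, if it has one, and of the messages it has received so far. At the end, $t$ estimates $\mathbf\Sigma$ from the messages it has received. Let $Z_e$ be the list of all messages sent over $e$ in either direction, and let $Z_F=(Z_e)_{e\in F}$.

**Definition 2.** A rate $R>0$ is *achievable* if there is a sequence of codes with $k\to\infty$, block error probability tending to zero, and
$$\limsup_{k\to\infty} H(Z_e)/k\le c_e/R\quad\text{for all }e\in E .$$
The *capacity* $\mathcal C$ is the supremum of the achievable rates. The *zero-error variable-length capacity* $\mathcal C_0$ is defined in the same way with three changes: no error is allowed, every message is a word of a binary prefix code, and $H(Z_e)$ is replaced by the expected number of bits sent over $e$.

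Clearly $\mathcal C_0\le\mathcal C$. Codes that end at a stopping time $N$ chosen by the terminal, as in [1], are also covered by $\mathcal C$ as $k\to\infty$. Indeed, announcing the stop adds at most $H(N)=O(\log(2+\mathrm E N))$ to each $H(Z_e)$.

The *cut-set bound* is
$$\Phi=\min\Big\{\frac{c(\delta(U))}{h(U)}:\ U\subseteq V\setminus\{t\},\ U\cap\mathcal S\ne\emptyset\Big\}.$$

**Definition 3.** An *aggregation tree* is a finite rooted tree whose nodes are placed at vertices of $G$, not necessarily distinct. The root is placed at $t$, and each source $v$ has its own leaf placed at $v$. Each non-root node $\nu$ is joined to its parent by a path $P_\nu$ in $G$. The *content* $S_\nu$ is the set of sources whose leaves lie in the subtree of $\nu$. For a set function $f$, the *$f$-load* of an edge $e$ is $\sum_{\nu:\,e\in P_\nu}f(S_\nu)$.

Each aggregation tree gives a zero-error code. Node $\nu$ adds what its children send, encodes $\mathbf\Sigma_{S_\nu}$ with a Huffman code, and forwards it along $P_\nu$. This takes at most $kh(S_\nu)+1$ bits on average.

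Let $\mathcal C_{\rm tree}$ be the supremum of the rates $R$ for which some finitely supported distribution on aggregation trees has expected $h$-load at most $c_e/R$ on every edge $e$. Time-sharing gives $\mathcal C_{\rm tree}\le\mathcal C_0$.

**Theorem 1.** *There is an absolute constant $K$ such that, for every undirected network and all sources as above,*
$$\frac{\Phi}{K\log(2\rho)}\le\mathcal C_{\rm tree}\le\mathcal C_0\le\mathcal C\le\Phi .$$

**Theorem 2.** *For every $n\ge2^{32}$ there is a planar undirected network with unit capacities and $n$ sources, each uniform on $\{0,1\}\subset\mathbb Z$, for which*
$$\Phi\ge\frac1{12}\qquad\text{and}\qquad\mathcal C\le\frac1{\lfloor\log\log n\rfloor-4}.$$

Let $b(m)$ be the entropy of the arithmetic sum of $m\ge1$ uniform bits. Then
$$\tfrac12\log m\le b(m)\le\tfrac12\log m+2. \tag{1}$$
The left inequality holds because no value of the sum has probability above $m^{-1/2}$. The right one follows from the variance bound $b(m)\le\frac12\log\big(2\pi e(\frac m4+\frac1{12})\big)$ [19]. For uniform bits $\rho=b(n)$, so the two theorems match.

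**Corollary 1.** *For the arithmetic sum of $n$ uniform bits, the supremum of $\Phi/\mathcal C$ over undirected networks is $\Theta(\log\log n)$. The same holds for $\Phi/\mathcal C_0$ and $\Phi/\mathcal C_{\rm tree}$. In particular, the order $\log(2\rho)$ in Theorem 1 cannot be reduced, even for $\mathcal C$.*

Theorem 1 also applies to the following functions.

- For integers uniform on $\{0,\dots,q-1\}$ we have $\rho\le1+\log n/\log q$. The gap is therefore bounded when $n$ is at most a fixed power of $q$.
- A histogram is a sum of unit vectors. For $n$ samples of a fixed nonconstant distribution on a finite alphabet, $\rho=O(\log n)$, and the gap is $O(\log\log n)$.
- For $l$ linear forms in uniform symbols of a finite field, with each symbol occurring in some form, $\rho\le l$. The gap is $O(\log2l)$.

## III. Upper bound on computing capacity

For $F\subseteq E$, let $\mathcal U(F)$ be the family of vertex sets of those components of $G-F$ that do not contain $t$. Section IV proves the following inequality. For any sequence of codes with vanishing error, any $F\subseteq E$, and any $I'\subseteq I\subseteq\mathcal S$,
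$$H(Z_F|\mathbf X_{\mathcal S\setminus I})\ge H(Z_F|\mathbf X_{\mathcal S\setminus I'})+k\sum_{U\in\mathcal U(F)}\big[h(U\cap I)-h(U\cap I')\big]-o(k). \tag{2}$$
The first term on the right has the same form as the left side. This allows the inequality to be iterated on the same edges.

**Theorem 3.** *Let $\mathcal F_0,\dots,\mathcal F_{L-1}$ be partitions of a set $E'\subseteq E$, each refining the one before it. Let $\emptyset=I_{-1}\subseteq I_0\subseteq\dots\subseteq I_{L-1}\subseteq\mathcal S$. Every achievable rate $R$ satisfies*
$$R\sum_{a=0}^{L-1}\ \sum_{F\in\mathcal F_a}\ \sum_{U\in\mathcal U(F)}\big[h(U\cap I_a)-h(U\cap I_{a-1})\big]\le c(E'). \tag{3}$$

*Proof.* Let $A_a$ be the term of the outer sum with index $a$. Put $\Psi_{-1}=0$ and
$$\Psi_a=\sum_{F\in\mathcal F_a}H(Z_F|\mathbf X_{\mathcal S\setminus I_a}).$$
By (2),
$$\Psi_a\ge\sum_{F\in\mathcal F_a}H(Z_F|\mathbf X_{\mathcal S\setminus I_{a-1}})+kA_a-o(k)\ge\Psi_{a-1}+kA_a-o(k).$$
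The second step is trivial for $a=0$. For $a\ge1$ it is subadditivity of entropy, since each class of $\mathcal F_{a-1}$ is a union of classes of $\mathcal F_a$. Hence
$$k\sum_aA_a-o(k)\le\Psi_{L-1}\le\sum_{e\in E'}H(Z_e).$$
Divide by $k$ and let $k\to\infty$. ∎

Take $L=1$, $E'=\delta(U)$, $\mathcal F_0=\{E'\}$ and $I_0=\mathcal S$, where $t\notin U$. The set $U$ is a union of members of $\mathcal U(E')$, and $h$ is subadditive, so we obtain $\mathcal C\le\Phi$. With $L=1$, however, (3) never gives a bound below $\Phi/2$, because an edge borders at most two components. An unbounded improvement needs many levels.

### A. The iterated diamond network

We use the diamond graphs of Imase and Waxman [20]. The graph $G_0$ is a single edge from $s$, at height 0, to $t$, at height 1. To obtain $G_{i+1}$ from $G_i$, double all heights and replace every edge by two parallel paths of two edges. The new vertices get the intermediate height. Thus $G_L$ has $4^L$ edges, each joining consecutive heights.

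A vertex of $G_L$ has *order* $a$ if it first appears in $G_{L-a}$. An *$a$-block* is the copy of $G_a$ that descends from one edge of $G_{L-a}$, and its *poles* are the ends of that edge. The following facts are immediate from the construction.

1. An $a$-block spans $2^a$ consecutive layers of edges, and it contains $2^a$ edge-disjoint paths between its poles.
2. An $a$-block has fewer than $4^a$ vertices other than its poles. These interior vertices have order less than $a$ and have no neighbours outside the block.
3. For $a<L$ there are $2\cdot4^{L-a-1}$ vertices of order $a$. Each is a pole of exactly two $a$-blocks, whose other poles have order greater than $a$.

Given $n$, let $L=\lfloor\log\log n\rfloor-4$ and $m_a=2^{2^{a+4}}$. Attach $m_a$ pendant sources to every vertex of order $a<L$. This uses at most $4^Lm_{L-1}\le m_L\le n$ sources. Attach the remaining sources as pendant vertices to $t$. All edges have capacity 1, and all sources are uniform bits. The network is planar.

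**Lemma 1.** *This network has $\Phi\ge1/12$.*

The proof is in Appendix A.

*Proof of Theorem 2.* Let $E'$ be the edge set of $G_L$. Let $\mathcal F_a$ divide $E'$ into $2^a$ classes according to the height of the lower end of an edge modulo $2^a$. Let $I_a$ consist of the sources attached to vertices of order at most $a$.

Fix $a<L$, a class $F\in\mathcal F_a$ and a vertex $v$ of order $a$. The class $F$ contains a full layer of every $a$-block, so it separates the two poles within that block. Let $U$ be the component of $v$ in $G-F$. Apart from $v$, the only vertices of $G_L$ in $U$ are interior to the two $a$-blocks at $v$. In particular $t\notin U$, and different vertices of order $a$ give different components.

For $a\ge1$, (1) gives
$$h(U\cap I_a)-h(U\cap I_{a-1})\ge b(m_a)-b(2\cdot4^am_{a-1})\ge2^{a+3}-\big(2^{a+2}+a+\tfrac52\big)\ge2^{a+1}.$$
For $a=0$ the difference is $b(m_0)\ge8$, so the same bound holds. All other terms of (3) are nonnegative. Each level therefore contributes at least
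$$2^a\cdot\big(2\cdot4^{L-a-1}\big)\cdot2^{a+1}=4^L .$$
Since $c(E')=4^L$, Theorem 3 gives $\mathcal C\le1/L$. Together with Lemma 1, this proves the theorem. ∎

## IV. Lower bound on conditional entropy

We now prove (2). The first step shows that the messages on a cut essentially determine the partial sum behind it, without any side information.

**Lemma 2.** *For any sequence of codes with vanishing error and any $U\subseteq V\setminus\{t\}$, we have $H(\mathbf\Sigma_U|Z_{\delta(U)})=o(k)$.*

*Proof.* We use the rectangle property of communication protocols. Fix a value $z$. By induction along the schedule, $Z_{\delta(U)}=z$ holds exactly when two conditions are met:

- the nodes in $U$, when fed the incoming messages listed in $z$, produce the outgoing messages listed in $z$;
- the same is true of the nodes outside $U$.

The first condition depends only on $\mathbf X_U$, and the second only on $\mathbf X_{V\setminus U}$. These two variables therefore remain independent given $Z_{\delta(U)}$. Hence
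$$H(\mathbf\Sigma_U|Z_{\delta(U)})=H(\mathbf\Sigma_U|Z_{\delta(U)},\mathbf X_{V\setminus U})=H(\mathbf\Sigma|Z_{\delta(U)},\mathbf X_{V\setminus U}).$$
The terminal's estimate is a function of $(Z_{\delta(U)},\mathbf X_{V\setminus U})$. By Fano's inequality the last quantity is $o(k)$. ∎

*Proof of (2).* Let $\mathbf Y=(\mathbf\Sigma_U)_{U\in\mathcal U(F)}$. Each $U\in\mathcal U(F)$ has $\delta(U)\subseteq F$, so Lemma 2 gives $H(\mathbf Y|Z_F)=o(k)$. The components are disjoint and the sources are independent. The chain rule therefore gives
$$H(Z_F|\mathbf X_{\mathcal S\setminus I})=k\sum_{U\in\mathcal U(F)}h(U\cap I)+H(Z_F|\mathbf Y,\mathbf X_{\mathcal S\setminus I})-o(k).$$
The same identity holds with $I'$ in place of $I$.

The second term on the right is the entropy of the descriptions conditioned on function values, the analogue of the quantity studied in [1]. Passing from $I$ to $I'$ adds conditioning, so it cannot increase this term. Subtracting the two identities proves (2). ∎

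## V. Lower bound on computing capacity

The scheme uses no property of $h$ other than monotonicity and subadditivity.

**Theorem 4.** *Let $f$ be a monotone subadditive function on the subsets of $\mathcal S$, with $f(\emptyset)=0$ and $1\le f(S)\le\rho$ for $S\ne\emptyset$. Suppose that*
$$c(\delta(U))\ge f(U\cap\mathcal S)\quad\text{for all }U\subseteq V\setminus\{t\}. \tag{4}$$
*Then some finitely supported distribution on aggregation trees has expected $f$-load at most $K\log(2\rho)\,c_e$ on every edge $e$, where $K$ is an absolute constant.*

To deduce Theorem 1, put $h_{\min}=\min_vH(X_v)$. Apply Theorem 4 to $f=h/h_{\min}$ with the capacities $c_e/(\Phi h_{\min})$. This gives the first inequality of Theorem 1, and the others have already been shown.

### A. Reduction to a single tree

As in [12], duality turns the packing problem into a problem about lengths. Put $D=\lceil\log\rho\rceil+1$. Given lengths $\ell_e>0$, let $d$ be the shortest-path metric and let $M=\sum_ec_e\ell_e$. We will construct an aggregation tree, routed along shortest paths, whose *cost* satisfies
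$$\sum_{\nu\ne\text{root}} d(\nu,\mathrm{parent}(\nu))\,f(S_\nu)\le K'DM, \tag{5}$$
where $K'$ is absolute.

This suffices. Let $\mathcal K$ be the closure of the set of vectors that dominate a convex combination of $f$-load vectors. Suppose that $K'Dc\notin\mathcal K$. Strict separation then gives $\ell\ge0$ and $\eta>0$ such that $\ell\cdot y\ge K'D\,\ell\cdot c+\eta$ for every load vector $y$. Increasing all lengths slightly makes them positive and contradicts (5). So $K'Dc\in\mathcal K$, and $2K'Dc$ dominates a convex combination of load vectors. Since $D\le2\log(2\rho)$, Theorem 4 follows.

Regard each edge $e$ as an interval of length $\ell_e$ carrying mass of density $c_e$. This gives a compact metric space $(\Gamma,d)$ with a measure $\mu$ of total mass $M$. Let $B(x,r)$ denote the closed ball, and define its *level* by
$$\lambda(x,r)=\begin{cases}\big\lceil\log\max\{1,f(\mathcal S\cap B(x,r))\}\big\rceil,&t\notin B(x,r),\\ D,&t\in B(x,r).\end{cases}$$
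The level is less than $D$ in the first case. Put $g=2^\lambda$, so that $f(\mathcal S\cap B(x,r))\le g(x,r)$ always holds. We will often use the monotonicity property
$$r+d(x,y)\le r'\ \Longrightarrow\ \lambda(x,r)\le\lambda(y,r'). \tag{6}$$

**Lemma 3.**

*(a) If $v\in\mathcal S$ and $0\le2r<d(v,t)$, then $\mu(B(v,2r))\ge r\,g(v,r)/2$.*

*(b) Let $P\subseteq\mathcal S$. Suppose each $p\in P$ has a radius $a_p\ge0$ with $2a_p<d(p,t)$ and $\lambda(p,a_p)=l$, and that the balls $B(p,2a_p)$ are pairwise disjoint. Then $P\cup\{t\}$ has a cyclic ordering, or tour, of $d$-length at most $16M/2^l$.*

The proof is in Appendix B.

The construction distinguishes three situations, according to the place and the scale.

- If the level stays constant over a range of scales, the data follows a tour. One tour serves all such ranges of a given level.
- If the level is rising and there is much mass nearby, that mass pays for moving all the data near the point.
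- If there is little mass nearby, a random partition has a small boundary, and (4) bounds the loads of its parts.

The last two kinds of cost are charged to rises in level, of which each point sees at most $D$.

### B. Scales, hubs and labels

Let $r_j=1000^jr_0$ for $j\ge-1$. Choose $r_0$ so that $r_5$ is smaller than every distance between distinct points of $\mathcal S\cup\{t\}$. Subdivide the edges, keeping their capacities, until each has length at most $r_0$. This preserves (4), $\Gamma$ and $\mu$. All nodes of our tree will be placed in $\mathcal S\cup\{t\}$, so it will be a tree for the original graph.

For $j\ge0$ define $\gamma_j(x)=\lambda(x,r_{j+6})-\lambda(x,r_{j-1})\ge0$. Telescoping gives
$$\sum_{j\ge0}\gamma_j(x)\le7D\quad\text{for all }x\in\Gamma. \tag{7}$$

A source $v$ is *thick at scale $j$* if
$$\mu(B(v,40r_j))\ge r_j\,g(v,r_{j+1})/2. \tag{8}$$
Let $\mathcal H_j$ be a maximal set, consisting of $t$ and of sources thick at scale $j$, whose points are at pairwise distance greater than $80r_j$. Every source thick at scale $j$ is within $80r_j$ of $\mathcal H_j$. For large $j$ we have $\mathcal H_j=\{t\}$.

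A *hub* is a pair $(v,j)$ with $j\ge0$ and $v\in\mathcal H_j\setminus\{t\}$. Its *core* is $B(v,40r_j)$. Hubs of the same scale have disjoint cores. The hub is *quiet of level $l$* if
$$\lambda(v,r_{j+1})=\lambda(v,r_{j+5})=l<D,$$
and otherwise it is *growing*. By Lemma 3(a) and the choice of $r_0$, the pair $(v,0)$ is a quiet hub for every source $v$.

**Claim 1.** *The sum of $r_j\,g(v,r_{j+1})$ over all growing hubs $(v,j)$ is at most $14DM$.*

*Proof.* Let $x$ be in the core of a growing hub $(v,j)$. If $\lambda(v,r_{j+1})<\lambda(v,r_{j+5})$, then $\gamma_j(x)\ge1$ by (6). Otherwise both levels equal $D$, and so $\lambda(x,r_{j+6})=D$. Since $d(x,t)>40r_j$, we have $\lambda(x,r_{j-1})<D$, and again $\gamma_j(x)\ge1$.

By (8), $r_jg(v,r_{j+1})$ is therefore at most twice the integral of $\gamma_j$ over the core. Sum over the hubs and apply (7). ∎

**Lemma 4.** *There are random maps $\sigma_j:\Gamma\to\mathcal S\cup\{\bot\}$, for $j\ge1$, with the following properties.*

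*(a) If $\sigma_j(x)\ne\bot$, then $d(x,\sigma_j(x))\le16r_j$.*

*(b) If $d(x,\mathcal H_j)\le64r_j$, then $\sigma_j(x)=\bot$.*

*(c) If $v\in\mathcal S$ and $\sigma_j(v)=\bot$, then $d(v,\mathcal H_j)\le96r_j$.*

*(d) If $A\subseteq\Gamma$ is compact with diameter at most $\Delta\le r_j$, then for every $x\in A$,*
$$\Pr(\sigma_j\text{ is not constant on }A)\le\Delta\,\gamma_j(x)/r_j .$$

The proof is in Appendix C. By (b), $\sigma_j(t)=\bot$ for all $j$, and $\sigma_j$ is identically $\bot$ for large $j$. The hubs do not depend on these random labels.

### C. Construction of the tree

Besides the root and the source leaves, the tree has three kinds of nodes: ports, cells and growing hubs.

*Ports.* Fix $l<D$, and consider the sources $v$ for which some hub $(v,j)$ is quiet of level $l$. For each of them let $a_v$ be the least $r\ge0$ with $\lambda(v,r)=l$. For every such hub $(v,j)$ we have $a_v\le r_{j+1}$ and $d(v,t)>r_{j+5}>2a_v$.

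Scan these sources in nondecreasing order of $a_v$, as in [21]. Keep $v$ if $B(v,2a_v)$ is disjoint from the balls already kept. At each kept source place a node, called a *port of level $l$*. Every quiet hub $(v,j)$ of level $l$ can then be assigned a port of level $l$ within distance $4a_v\le4r_{j+1}$ of $v$.

By Lemma 3(b), the ports of level $l$ lie on a tour from $t$ of length at most $16M/2^l$. For a port at $p$, let $J(p)$ be the largest $J$ with $\lambda(p,r_{J+2})\le l$. Some hub $(p,j)$ is quiet of level $l$, so $J=J(p)\ge j+3$. It follows that
$$\lambda(p,r_J)=\lambda(p,r_{J+2})=l<\lambda(p,r_{J+3}). \tag{9}$$

Cut the tour into *segments* as follows. The first unassigned port $p$ becomes the *head* of a segment. The segment consists of $p$ and all later ports whose distance from $p$ along the tour is at most $r_{J(p)}$. Repeat until every port is assigned.

Let $p$ be a head and $J=J(p)$. By (9) we have $d(p,t)>r_{J+2}$, and Lemma 3(a) shows that $p$ is thick at scale $J$. So there is a point $v\in\mathcal H_J$ within $80r_J$ of $p$, and $v\ne t$. By (6) and (9),
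$$\lambda(v,r_{J+1})\le l<\lambda(v,r_{J+5}).$$
Thus $(v,J)$ is a growing hub. We call it the *exit* of the segment.

*Cells.* If $x$ is a vertex with $\sigma_i(x)\ne\bot$, its *word at scale $i$* is the sequence $\sigma_i(x),\sigma_{i+1}(x),\dots$ up to and including the first $\bot$. A *cell of scale $i$* is the set of all vertices with a given word at scale $i$. Cells of one scale are disjoint and do not contain $t$. Each cell that contains a source is a node, placed at the first letter of its word.

*Parents.* A growing hub $(v,j)$ is a node placed at $v$. For $v\in\mathcal H_j$, to *deliver* a node to $(v,j)$ means to give it the following parent: the root if $v=t$, the hub $(v,j)$ if that hub is growing, and the port assigned to $(v,j)$ if that hub is quiet. The rules are as follows.

1. The leaf of source $v$ is delivered to $(v,0)$.
2. The parent of the head of a segment is its exit. The parent of any other port is the preceding port of its segment.
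3. Let $(v,j)$ be a growing hub. If $\sigma_{j+1}(v)\ne\bot$, its parent is the cell of scale $j+1$ that contains $v$. Otherwise it is delivered to some $(v',j+1)$ with $d(v,v')\le96r_{j+1}$.
4. Let $U$ be a cell of scale $i$, and choose a source $v\in U$. If $\sigma_{i+1}(v)\ne\bot$, the parent of $U$ is the cell of scale $i+1$ that contains $U$. Otherwise $U$ is delivered to some $(v',i+1)$ with $d(v,v')\le96r_{i+1}$.

The points $v'$ exist by Lemma 4(c).

**Claim 2.** *These rules define an aggregation tree with the following properties.*

*(i) The content of a growing hub $(v,j)$, and of any node delivered to a hub $(v,j)$, lies in $B(v,100r_j)$.*

*(ii) The content of every port in a segment with head $p$ lies in $B(p,2r_{J(p)})$.*

*Proof.* Suppose the port of a quiet hub $(v,j)$ of level $l$ lies in the segment with head $p$, and put $J=J(p)$. Then $d(v,p)\le4r_{j+1}+r_J$. If $j\ge J-1$, then (6) gives $\lambda(p,r_{J+3})\le\lambda(v,r_{j+5})=l$, contrary to (9). Hence
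$$j\le J-2. \tag{10}$$

Give the source leaves rank $-1$, give cells and growing hubs of scale $j$ rank $j$, and give the ports of a segment with head $p$ rank $J(p)-\frac12$. By (10), rank increases strictly from a node to any non-root parent, except within a segment, where we move toward the head. There are finitely many nodes, so every node leads to the root.

We prove (i) and (ii) by induction on rank. Call a growing hub $(v,j)$ a *member* of a cell $U$ of scale $i$ if $j<i$, $v\in U$, and none of $\sigma_{j+1}(v),\dots,\sigma_i(v)$ is $\bot$. By rules 3 and 4, the content of a cell is the union of the contents of its members. It therefore lies within $16r_i+100r_{i-1}\le17r_i$ of the place of the cell.

A node delivered to a hub $(v,j)$ is the leaf of $v$, a growing hub of scale $j-1$, or a cell of scale $j-1$. In each case its content lies within $96r_j+100r_{j-1}\le100r_j$ of $v$.

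By (10), the content of a segment then lies within $100r_{J-2}+4r_{J-1}+r_J\le2r_J$ of its head, and so within $82r_J$ of its exit. Finally, every child of a growing hub is either delivered to it or is the head of a segment that exits to it. This completes the induction. ∎

### D. Cost of the tree

All implied constants below are absolute. By the rules above, a cell or growing hub of scale $j$ is within $5r_{j+2}=O(r_j)$ of its parent.

*Leaves.* For the hub $(v,0)$ we have $a_v=0$, so its port is placed at $v$. The leaves therefore cost nothing.

*Ports.* Consider a segment of level $l$ with head $p$, and put $J=J(p)$. By Claim 2(ii) and (9), each of its ports $\nu$ has $f(S_\nu)\le2^l$. Its paths, including the one to the exit, have total length at most $81r_J$. The stretch of the tour from $p$ to the next head, or to $t$ for the last segment, is longer than $r_J$. So the ports of level $l$ cost at most $81\cdot2^l\cdot16M/2^l$. All levels together cost $O(DM)$.

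*Growing hubs.* By Claim 2(i), the hub $(v,j)$ costs $O(r_j\,g(v,r_{j+1}))$. By Claim 1 these costs total $O(DM)$.

*Cells.* Say that a member of a cell $U$ *overhangs* if its content is not contained in $U$. Monotonicity, subadditivity and (4) give
$$f(S_U)\le c(\delta(U))+\sum_{\substack{(v,j)\text{ an overhanging}\\ \text{member of }U}}g(v,r_{j+1}). \tag{11}$$
We must multiply (11) by $r_i$, where $i$ is the scale of $U$, and sum over the cells. Note first that if $x\in U$ and $y\notin U$ are vertices, then
$$\sigma_m(x)\ne\sigma_m(y)\quad\text{for some }m\text{ with }i\le m\le m^*, \tag{12}$$
where $m^*$ is the first index after $i$ with $\sigma_{m^*}(x)=\bot$.

Consider the first term of (11). An edge borders at most two cells of each scale, and $\sum_{i\le m}r_i\le2r_m$. By (12), this term contributes at most
$$4\sum_ec_e\sum_{m\ge1}r_m\,\mathbf 1\{\sigma_m\text{ differs at the two ends of }e\}.$$
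By Lemma 4(d) and (7), its expectation is at most $28DM$.

For the second term, fix a growing hub $(v,j)$. Let $j^+$ be the least $m>j$ with $d(v,\mathcal H_m)\le64r_m$. This index is not random, and $\sigma_{j^+}(v)=\bot$ by Lemma 4(b).

The hub is a member of at most one cell of each scale $i$, and only for $j<i<j^+$. Its content lies in $A=B(v,100r_j)$, which has diameter at most $200r_j\le r_{j+1}$. By (12) with $x=v$, the hub contributes at most
$$2\,g(v,r_{j+1})\sum_{m=j+1}^{j^+}r_m\,\mathbf 1\{\sigma_m\text{ is not constant on }A\}.$$
By Lemma 4(d), the expectation of this quantity is at most $400\,r_jg(v,r_{j+1})\sum_{m=j+1}^{j^+}\gamma_m(x)$, for every $x\in A$. Averaging over $x$ in the core and using (8) bounds it by
$$800\int_{B(v,40r_j)}\ \sum_{m=j+1}^{j^+}\gamma_m(x)\,d\mu(x). \tag{13}$$

It remains to check that no pair $(x,m)$ is charged twice in (13). Suppose $x$ lies in the cores of two different hubs $(v,j)$ and $(v',j')$. Their scales differ, say $j<j'$. Then
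$$d(v,v')\le40r_j+40r_{j'}\le64r_{j'},$$
so $j^+\le j'$. The two ranges of $m$ are therefore disjoint. By (7), the quantities (13) sum to at most $5600DM$.

The expected cost of the whole tree is thus $O(DM)$, and some outcome of the labels satisfies (5). This proves Theorem 4, and with it Theorem 1. ∎

### E. Fixed-length codes and several terminals

For uniform bits we have $\log(m+1)\le1+\log m\le3b(m)$. Sending every partial sum at fixed length therefore costs at most a further factor of 3. So in an undirected network with $n$ uniform bits, variable length, vanishing error, interaction and coding together improve on fixed-length tree aggregation by at most $O(\log\log n)$.

Theorem 1 also extends to several terminals.

**Corollary 2.** *Suppose several terminals of an undirected network, none of them a source, all want $\mathbf\Sigma$. Let $\Phi^*$ be the least of their cut-set bounds. No rate above $\Phi^*$ is achievable, and the rate $\Phi^*/(3K\log(2\rho))$ is achievable with zero error.*

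*Proof.* The upper bound holds for each terminal separately. For the scheme, first compute $\mathbf\Sigma$ at one terminal $t$. By Theorem 4 this puts load at most $K\log(2\rho)c_e/\Phi^*$ on edge $e$.

If $U$ omits $t$ and contains another terminal, then
$$c(\delta(U))\ge\Phi^*\max\{h(U),h(V\setminus U)\}\ge\Phi^*h(\mathcal S)/2.$$
Apply Theorem 4 with the other terminals as sources, with $f=1$ on nonempty sets, and with capacities $2c_e/(\Phi^*h(\mathcal S))$. Sending the compressed sum outward along the resulting trees adds load at most $2Kc_e/\Phi^*$. ∎

## VI. Conclusions and future work

For sums of independent sources over undirected networks, the worst-case gap between the cut-set bound and the capacity has order $\log(2\rho)$. For $n$ uniform bits this is $\log\log n$. Compressing partial sums along trees always comes within this factor of the bound, and repeated conditioning on partial sums shows that no code can guarantee more.

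We have not optimized the constants, and the resulting $K$ is large. Tightness here is a worst-case statement: our results do not determine the capacity of each individual network to within a constant.

Theorem 3 applies to directed acyclic networks as well, since their codes are special cases of Definition 1. The achievable scheme, however, needs edges that can be used in both directions, so it says nothing about the directed network of [1]. It would be interesting to know which directed networks admit a comparable guarantee, and what replaces $\rho$ when the sources are dependent.

## Appendix A: Proof of Lemma 1

Let $t\notin U$. A source in $U$ whose neighbour lies outside $U$ adds one edge to $\delta(U)$ and at most one bit to $h(U)$.

Let $U'$ be the set of vertices of $G_L$ in $U$, and let $q$ be the number of edges of $G_L$ that leave $U'$. By monotonicity and subadditivity, it suffices to show that the sum of all sources attached to $U'$ has entropy at most $12q$. We may assume $U'\ne\emptyset$. Let $a$ be the largest order of a vertex in $U'$. We claim that $q\ge2^a$, and that at most $q\,4^{a+1}m_a$ sources are attached to $U'$.

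If $a=L$, then $s\in U'$. The $2^L$ edge-disjoint paths from $s$ to $t$ give $q\ge2^L$, and the count of sources is immediate.

Now let $a<L$. A vertex of order $a$ is joined by $2^a$ edge-disjoint paths to a vertex of larger order, which lies outside $U'$. So $q\ge2^a$. Moreover, every vertex of $U'$ is interior to an $(a+1)$-block, and the poles of such blocks lie outside $U'$. Each such block that meets $U'$ therefore contains an edge leaving $U'$. The blocks are edge-disjoint, so at most $q$ of them meet $U'$. Hence $|U'|\le q\,4^{a+1}$, and the claim follows.

By (1), the entropy in question is at most
$$\tfrac12\log q+(a+1)+2^{a+3}+2\le\big(\tfrac12+1+8+2\big)q\le12q. \qquad\blacksquare$$

## Appendix B: Proof of Lemma 3

We use the standard moat argument; see [15], [22]. For a nonempty set $Q$ of vertices and $\tau>0$, consider the interior points of edges that are at distance exactly $\tau$ from $Q$. Let $w_Q(\tau)$ be their total weight, where a point on edge $e$ has weight $c_e$. On each edge, $d(\cdot,Q)$ is piecewise linear with slopes $\pm1$. Therefore
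$$\mu\{x:\alpha<d(x,Q)<\beta\}=\int_\alpha^\beta w_Q(\tau)\,d\tau .$$

Suppose $Q\subseteq\mathcal S$ and $\tau<d(Q,t)$, and that no vertex is at distance exactly $\tau$ from $Q$. Let $U$ be the set of vertices within $\tau$ of $Q$. Every edge of $\delta(U)$ has an interior point at distance $\tau$ from $Q$. So (4) gives
$$w_Q(\tau)\ge f(\{v\in\mathcal S:d(v,Q)\le\tau\}). \tag{14}$$

(a) The ball $B(v,r)$ contains a source and does not contain $t$, so $f(\mathcal S\cap B(v,r))\ge g(v,r)/2$. Integrate (14) with $Q=\{v\}$ over $r<\tau<2r$.

(b) By (a) and the disjointness of the balls, $\sum_pa_p\le2M/2^l$.

Join two points of $P\cup\{t\}$ when their distance is at most $2\tau$. Let $\kappa(\tau)$ be the number of components of this graph that do not contain $t$. By Kruskal's algorithm, a minimum spanning tree of $P\cup\{t\}$ has length
$$T=2\int_0^\infty\kappa(\tau)\,d\tau .$$

Different components are more than $2\tau$ apart. So a point at distance $\tau$ from one component is farther than $\tau$ from all the others, and its distance from $P\cup\{t\}$ is $\tau$. If a component $Q$ omits $t$ and contains some $p$ with $a_p\le\tau$, then (14) gives $w_Q(\tau)\ge2^{l-1}$, apart from finitely many values of $\tau$. Hence
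$$M=\int_0^\infty w_{P\cup\{t\}}(\tau)\,d\tau\ge2^{l-1}\int_0^\infty\big(\kappa(\tau)-|\{p:a_p>\tau\}|\big)\,d\tau=2^{l-1}\Big(\frac T2-\sum_pa_p\Big).$$
It follows that $T\le8M/2^l$. Traversing each edge of the spanning tree twice and skipping repeated points gives the tour. ∎

## Appendix C: Proof of Lemma 4

We use a weighted form of the random partition of Călinescu, Karloff and Rabani [23], analysed as in [11]. The labels near $\mathcal H_j$ are then erased, which keeps the bound independent of the size of the network.

Fix $j\ge1$ and write $r=r_j$. Give each source $u$ the weight $w(u)=g(u,r)\ge1$. Scan the sources in nonincreasing order of weight, and keep each one that is farther than $4r$ from all those already kept. Let $\mathcal N$ be the kept set. Every source is within $4r$ of a point of $\mathcal N$ whose weight is at least its own.

Draw $\beta$ uniformly from $[8r,16r]$. Independently, order $\mathcal N$ by independent exponential clocks with rates $w(u)$. Let $\pi(x)$ be the first $u\in\mathcal N$ in this order with $d(x,u)\le\beta$, if there is one. Set $\sigma_j(x)=\pi(x)$ if $\pi(x)$ exists and $d(\pi(x),\mathcal H_j)>80r$. Otherwise set $\sigma_j(x)=\bot$.

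The point $\pi(v)$ exists for every source $v$. Properties (a), (b) and (c) now follow from the triangle inequality.

For (d), we may assume that some $u^*\in\mathcal N$ satisfies $d(u^*,A)\le16r$ and $d(u^*,\mathcal H_j)>80r$, since otherwise $\sigma_j$ equals $\bot$ on all of $A$. Then $d(u^*,t)>80r$, and by the maximality of $\mathcal H_j$ the source $u^*$ is not thick at scale $j$.

List the points of $\mathcal N$ within $16r$ of $A$ as $u_1,\dots,u_m$, in nondecreasing order of $d_i=d(u_i,A)$. Put $W_i=w(u_1)+\dots+w(u_i)$. Each $u_i$ is within $17r$ of $x$, and hence within $34r$ of $u^*$. The balls $B(u_i,2r)$ are thus disjoint, lie in $B(u^*,40r)$ and avoid $t$. By Lemma 3(a) and the failure of (8) at $u^*$,
$$W_m<g(u^*,r_{j+1})\le g(x,r_{j+6}). \tag{15}$$

Put $W=g(x,r_{j-1})$. We claim that $W_m\ge W$, and that $W_i\ge W$ whenever $d_i>7r$. The ball $B(x,r_{j-1})$ avoids $t$. If it contains no source, then $W=1$ and the claim is clear. If it contains a source $v$, then some point of $\mathcal N$ within $5r$ of $x$ has weight at least $g(v,r)\ge W$. That point is listed before every $u_i$ with $d_i>7r$, which proves the claim.

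Together with (15), this gives $W\le W_m<2^{\gamma_j(x)}W$. Since $\gamma_j(x)$ is an integer, it is at least 1.

Suppose $\sigma_j$ is not constant on $A$. Among the points whose balls of radius $\beta$ meet $A$, let $u_i$ be the first in the random order. Its ball cannot contain $A$, so
$$d_i\le\beta<d_i+\Delta .$$
For a given $i$, this event has probability at most $\Delta/(8r)$, and it forces $d_i>7r$. The balls around $u_1,\dots,u_{i-1}$ also meet $A$, so $u_i$ must precede these points in the random order. That event is independent of $\beta$ and has probability $w(u_i)/W_i$. Hence
$$\Pr(\sigma_j\text{ is not constant on }A)\le\frac{\Delta}{8r}\sum_{i:\,d_i>7r}\frac{w(u_i)}{W_i}\le\frac\Delta{8r}\Big(1+\ln\frac{W_m}{W}\Big)\le\frac{\Delta}{8r}\big(1+\gamma_j(x)\big)\le\frac{\Delta\,\gamma_j(x)}{r}.$$
In the second inequality, the first term of the sum is bounded by 1 and each later term by $\ln(W_i/W_{i-1})$. ∎
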